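\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\F}{\mathcal F}
\newcommand{\dK}{d_{\mathrm K}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Efficient estimation in a time-varying preferential attachment scheme under a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the preferential attachment scheme with vertex-steps, edge-steps and a time-varying parameter. Zhang, Tian and Pan proved that an estimator based on the leaves is asymptotically normal on a fixed number of intervals of linear length, provided that the number of vertices grows linearly. We remove these three restrictions. For any sequence of steps, any interval and any past, the maximum likelihood estimator is asymptotically normal and efficient when the Fisher information $I$ diverges, and no consistent estimator exists otherwise. On the whole time axis this condition only says that the number of vertices tends to infinity. We prove a Berry--Esseen bound of the optimal order $I^{-1/2}$ and Cram\'er-type moderate deviations, which allow the number of intervals to grow. We also give the exact condition and rate for the central limit theorem of the leaves, and we locate a change point up to a bounded error.
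\end{abstract}

\section{Introduction}

Networks of citations, hyperlinks and online contacts grow one edge at a time, and the rule behind this growth need not stay fixed. The most widely used rule is preferential attachment \citep{BA}, under which well-connected vertices attract more new edges. Statistical work on it includes \citet{RS}, \citet{GV}, \citet{WWDR} and \citet{BJN}.

This paper deals with the scheme of \citet{ZTP}, whose attachment parameter changes in time. We determine exactly when the parameter can be estimated from a given time interval. Whenever it can, we give an efficient estimator and a sharp normal approximation for it.

\subsection{The model and motivation}

In the Barab\'asi--Albert tree every step brings a new vertex. \citet{CL} also allowed steps that join two old vertices, and \citet{ZTP} added a parameter $a_t>-1$. Their scheme starts from a graph $G_0$ with one vertex of degree one. Let $d_t(u)$ be the degree of $u$ in $G_t$, and let $v_t$ be the number of vertices. A \emph{draw} at time $t$ selects the vertex $u$ of $G_{t-1}$ with probability
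\[
\frac{d_{t-1}(u)+a_t}{S_t(a_t)},\qquad S_t(b)=2t-1+bv_{t-1}.
\]
An observed sequence $y_t\in\{0,1\}$ decides how $G_t$ is obtained.
\begin{itemize}
\item Vertex-step ($y_t=1$): make one draw and join the selected vertex to a new vertex.
\item Edge-step ($y_t=0$): make two independent draws and join the selected vertices. If they coincide, the edge is a loop and adds two to the degree.
\end{itemize}
Step $t$ thus has $r_t=2-y_t$ draws. We treat $(y_t)$ as non-random. A sequence generated independently of the draws is covered by conditioning on it.

The main results of \citet[Section 2.1]{ZTP} are a central limit theorem (CLT) for the number $x_t$ of leaves, that is, vertices of degree one, and the joint asymptotic normality of estimators built from $x_t$. They concern a fixed number of intervals whose lengths are proportional to the total time, and they require the following condition.

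\begin{assumption}\label{lin}
There is $p>0$ such that $v_t\ge pt$ for all $t$.
\end{assumption}

Likelihood methods have been analysed in related models where the number of vertices also grows linearly. \citet{GV} proved that the maximum likelihood estimator (MLE) is asymptotically normal and efficient when the initial degrees are i.i.d., and \citet{WWDR} did so for a directed model with edge-steps. Closest to our setting, \citet{CWZ} proved asymptotic normality on intervals of linear length in a tree with a change point. \citet{KNG} showed that a late change can be detected from the labelled graph exactly when the number of steps after it diverges. Slower growth of $v_t$ appears in the models of \citet{ARS} and \citet{BO}, and \citet{KMK} studied the MLE for the related Ewens--Pitman partition. We know of no limit theorem for an estimator under an arbitrary sequence of steps, and of no earlier rate of normal approximation for the MLE in preferential attachment, even for trees.

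We do not impose Assumption~\ref{lin} unless we say so. Our main result, Theorem~\ref{main}, is a finite-sample normal approximation whose constants do not depend on the steps, the interval or the past of the graph. It has three consequences.
\begin{itemize}
\item On the whole time axis, Assumption~\ref{lin} can be replaced by $v_t\to\infty$, and this condition is necessary.
\item Under Assumption~\ref{lin}, any interval whose length diverges is long enough. The whole time $(0,T]$ can be cut into intervals of any length much larger than $\log^3T$, and the estimators remain jointly normal.
\item The variance is asymptotically the smallest possible, which is not true of the leaf estimator.
\end{itemize}

\subsection{Organization of the paper}

Section~\ref{sleaf} sharpens the results on the leaves, and Section~\ref{smle} states the main theorem. Section~\ref{scp} applies it to change points. Section~\ref{sex} gives examples that compare the two estimators and show that the rate is optimal. The Appendix contains the proofs.

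\section{Main results}

Fix a compact interval $\Theta\subset(-1,\infty)$ and a compact interval $\Theta_0$ of positive length in its interior. Unless stated otherwise, the positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\Theta$ and $\Theta_0$. Let $\mathcal N$ be a standard normal variable with distribution function $\Phi$. Put $\bar\Phi=1-\Phi$ and $\dK(X)=\sup_z|P(X\le z)-\Phi(z)|$.

Let $\F_t$ be the history up to time $t$. For an interval $(s,T]$ with $s\ge0$, we write $P_b$ and $E_b$ for probability and expectation given $\F_s$ when $a_t=b$ on $(s,T]$. Statements about one interval, including those on $\dK$, are conditional on $\F_s$ and hold for \emph{every} realization of $G_s$, unless we say otherwise.

\subsection{The leaves in an interval without change point}\label{sleaf}

Let $f(b)=E_bx_T$ and $g(b)=\Var_bx_T$. The estimator of \citet{ZTP}, restricted to $\Theta$, and its studentized error are
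\[
\tilde a=\arg\min_{b\in\Theta}|f(b)-x_T|,\qquad \tilde Z=\frac{f'(\tilde a)(\tilde a-a)}{\sqrt{g(\tilde a)}} .
\]

\begin{theorem}\label{leaf}
Let $(y_t)$ and $(s,T]$ be arbitrary.
\begin{itemize}
\item[(a)] For any sequence $a_t>-1$, the law of $x_T$ given $\F_s$ is that of a sum of independent Bernoulli variables. If its mean is $f$ and its variance is $g>0$, then
\[
\frac1{3+11\sqrt g}\le \dK\Big(\frac{x_T-f}{\sqrt g}\Big)\le\frac1{\sqrt g}.
\]
In particular, the CLT for the leaves holds if and only if $g\to\infty$.
\item[(b)] Suppose that $a_t=a\in\Theta_0$ on $(s,T]$ and $g(a)>0$. Put $\lambda=1+\log(T/\max(s,1))$. Then $\dK(\tilde Z)\le C\lambda/\sqrt{g(a)}$.
\end{itemize}
\end{theorem}

Lemma~\ref{order}(c) below shows that $g$ has order $T-s$ under Assumption~\ref{lin}. Conditioning on one interval after another therefore recovers both limit theorems of \citet{ZTP}, now with rates. However, $\tilde a$ is not efficient, and without Assumption~\ref{lin} it can be inconsistent although $a$ is estimable (Section~\ref{sex}).

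\subsection{An efficient estimator of $a_t$}\label{smle}

Let $D_{t,i}$, $i\le r_t$, be the degrees in $G_{t-1}$ of the vertices drawn at time $t$. They are known when the edges carry time stamps. The log-likelihood of $(s,T]$ and its Fisher information are
\[
\ell(b)=\sum_{t=s+1}^T\sum_{i=1}^{r_t}\log\frac{D_{t,i}+b}{S_t(b)},\qquad
I(b)=\sum_{t=s+1}^T\frac{r_t}{S_t(b)}\Big\{E_b\sum_{u\in G_{t-1}}\frac1{d_{t-1}(u)+b}-\frac{v_{t-1}^2}{S_t(b)}\Big\}.
\]
The degree of each vertex is a Markov chain, so $I(b)$ can be computed recursively from $(y_t)$ and the degrees in $G_s$. Let $\hat a$ be the smallest maximizer of $\ell$ over $\Theta$, and put
\[
Z=\sqrt{I(\hat a)}\,(\hat a-a).
\]
We first describe the size of the information.

\begin{lemma}\label{order}
Let $a,b\in\Theta$.
\begin{itemize}
\item[(a)] We have $|I'(a)|\le C(1+I(a))$, and hence $1+I(b)\asymp1+I(a)$. Moreover, $cg(a)\le I(a)\le C(T-s)$.
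\item[(b)] If $s=0$, then $1+I(a)\asymp\bar v_T$, where $\bar v_T=T^{-1}\sum_{t=0}^{T-1}v_t$.
\item[(c)] Suppose that Assumption~\ref{lin} holds and $a_t\le\max\Theta$ for all $t$. With probability at least $1-Ce^{-cT}$, the graph $G_s$ is such that $g(a)\asymp I(a)\asymp T-s$. Here the constants also depend on $p$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{main}
Let $(y_t)$, $(s,T]$ and $G_s$ be arbitrary. Let $a\in\Theta_0$ and $I=I(a)$, with $1/0=\infty$.
\begin{itemize}
\item[(a)] For both signs and all $0\le z\le I^{1/6}$,
\begin{equation}\label{cramer}
\Big|\frac{P_a(\pm Z>z)}{\bar\Phi(z)}-1\Big|\le\frac{C(1+z^3)}{\sqrt I}.
\end{equation}
Moreover, $\dK(Z)\le C/\sqrt I$.
\item[(b)] We have $P_a(|\hat a-a|>\eps)\le2e^{-c\eps^2I}$ for all $\eps>0$, and $|I\,E_a(\hat a-a)^2-1|\le C/\sqrt I$.
\item[(c)] Every estimator $a^*$ based on $G_s,\dots,G_T$ satisfies
\[
\sup_{b\in\Theta_0}I(b)\,E_b(a^*-b)^2\ge1-C/I .
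\]
Along any sequence of steps, intervals and initial graphs for which $I\not\to\infty$, no estimator is consistent at all points of $\Theta_0$.
\end{itemize}
\end{theorem}

The order $I^{-1/2}$ of the bound on $\dK(Z)$ cannot be improved (Section~\ref{sharp}). Since $v_{\lfloor T/2\rfloor}/2\le\bar v_T\le v_T$, Lemma~\ref{order}(b) gives the following criterion.

\begin{corollary}\label{iff}
Fix any sequence $(y_t)$ and let $a_t\equiv a\in\Theta_0$. A consistent estimator of $a$ based on $G_0,\dots,G_T$ exists if and only if $v_T\to\infty$. In that case $\hat a$ is efficient and $\dK(Z)\le C/\sqrt{\bar v_T}$.
\end{corollary}

The relative error bound \eqref{cramer} lets us treat many intervals at once.

\begin{theorem}\label{joint}
Let $B_1,\dots,B_k$ be disjoint time intervals, with $a_t=\alpha_i\in\Theta_0$ on $B_i$ and $a_t$ arbitrary elsewhere. Let $\hat\alpha_i$, $I_i$ and $Z_i$ be the quantities above for $B_i$. For every $n>0$ and all intervals $A_1,\dots,A_k\subset\mathbb R$,
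\[
\Big|P(Z_1\in A_1,\dots,Z_k\in A_k)-\prod_{i=1}^kP(\mathcal N\in A_i)\Big|
\le C\sqrt{\frac{\log^3(2k)}{n}}+P\Big(\min_iI_i(\alpha_i)<n\Big).
\]
\end{theorem}

The leaf estimator uses only $(y_t)$ and the graphs at the two ends of the interval. These data also suffice for efficiency. Let $v_t^{>j}$ be the number of vertices of $G_t$ with degree greater than $j$, and let $\hat a^\circ$ maximize over $\Theta$ the function
\[
\ell^\circ(b)=\sum_{j\ge1}(v_T^{>j}-v_s^{>j})\log(j+b)-\sum_{t=s+1}^Tr_t\log S_t(b).
\]
This is the form of the likelihood in \citet{GV}. In our scheme it differs from $\ell$ because of the loops.

\begin{proposition}\label{ends}
In the setting of Theorem~\ref{main}, $E_a|\hat a^\circ-\hat a|\le C\log(2+I)/I$. Hence $\sqrt{I(\hat a^\circ)}(\hat a^\circ-a)$ converges in distribution to $\mathcal N$ whenever $I\to\infty$.
\end{proposition}

\section{Extensions with change points}\label{scp}

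\subsection{Testing for a change of $a_t$}

Partition $(0,T]$ into $k$ intervals. For a fixed level $\beta\in(0,1)$, define $z_\beta$ by $(2\Phi(z_\beta)-1)^k=1-\beta$. Reject the hypothesis that $a_t$ is constant if the sets
\[
\big\{b:\sqrt{I_i(\hat\alpha_i)}\,|\hat\alpha_i-b|\le z_\beta\big\},\qquad 1\le i\le k,
\]
have no common point.

Suppose that all $a_t$ lie in $\Theta_0$ and that, with probability tending to one, each interval has information at least $n$, where $n/\log^3(2k)\to\infty$. By Theorem~\ref{joint}, the size of the test is at most $\beta+o(1)$. The sets have radius $O_p(\sqrt{\log(2k)/n})$. By Theorem~\ref{main}(b), the power therefore tends to one if $a_t$ is constant on each of two of the intervals, with values at a distance $\delta$ such that $\delta^2n/\log(2k)\to\infty$. Under Assumption~\ref{lin}, Lemma~\ref{order}(c) allows intervals of any length much larger than $\log^3T$.

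\subsection{The location of a change point}

For a fixed jump, \citet[Section 3.5]{ZTP} locate the change within $O_p(\sqrt T\log T)$ steps, under a further condition that they verify when there are no edge-steps. We use the likelihood instead, as \citet{CWZ} and \citet{KNG} do in their models.

Let $T_0=\lceil pT\rceil$, and let $\hat\alpha_1$ and $\hat\alpha_2$ be the MLEs on $(0,T_0]$ and $(T-T_0,T]$. Write $\ell_B$ for the log-likelihood of an interval $B$, and let
\[
\hat\tau\in\arg\max_{T_0\le t\le T-T_0}\big\{\ell_{(0,t]}(\hat\alpha_1)+\ell_{(t,T]}(\hat\alpha_2)\big\}.
\]

\begin{theorem}\label{loc}
Suppose that Assumption~\ref{lin} holds and $T_0\le\tau\le T-T_0$. Let $a_t=\alpha_1$ for $t\le\tau$ and $a_t=\alpha_2$ for $t>\tau$, where $\alpha_1,\alpha_2\in\Theta_0$ and $\delta=|\alpha_1-\alpha_2|>0$. Then
\[
P(|\hat\tau-\tau|\ge n)\le Ce^{-c\delta^2n}\qquad\text{for all }n\ge1,
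\]
with constants that depend only on $\Theta$, $\Theta_0$ and $p$.
\end{theorem}

The error is thus $O_p(1)$ for a fixed jump and $O_p(\delta^{-2})$ for a vanishing one.

\section{Examples}\label{sex}

In this section $s=0$ and $a_t\equiv a\in\Theta_0$.

\subsection{Logarithmically many vertices}

Let $y_t=1$ exactly when $t$ is a power of two. Then $I\asymp\log T$, and $\hat a$ is asymptotically normal and efficient. On the other hand, Lemma~\ref{mom} gives $E_bx_T\le\sum_{2^j\le T}(2^j/T)^c\le C$ for all $b\in\Theta$. Hence $P_b(x_T\le2C)\ge1/2$. A function of $x_T$ takes at most $2C+1$ values on this event, so it cannot be consistent at more than $2C+1$ parameter values. In particular, the leaf estimator fails.

\subsection{The Barab\'asi--Albert tree}

Let $y_t\equiv1$ and $a=0$. Then $g(0)/T\to1/9$ \citep{RS}. The formula for $f'$ in the proof of Lemma~\ref{mom} gives $f'(0)/T\to\frac14\int_0^1\sqrt x\log x\,dx=-1/9$. So $\sqrt T\,\tilde a$ has limiting variance $9$.

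The proportion of vertices of degree $j$ tends to $4/\{j(j+1)(j+2)\}$ \citep{BRST}. Therefore
\[
\frac{I(0)}T\to\sum_{j\ge1}\frac2{j^2(j+1)(j+2)}-\frac14=\frac{\pi^2}6-\frac32,
\]
and $\sqrt T\,\hat a$ has limiting variance about $6.90$.

\subsection{Optimality of the rate}\label{sharp}

Let only the last $n=\lfloor T^{3/5}\rfloor$ steps be vertex-steps. Then $I\asymp n^2/T\to\infty$. The probability that some vertex other than the initial one is drawn twice is at most $Cn(n/T)^2\to0$. Outside this event, the last $n$ draws hit $n-x_T$ leaves and otherwise hit the initial vertex at consecutive degrees. Then $\ell$, and hence $Z$, is determined by $x_T$.

Since $\Var x_T\le CI$, Chebyshev's inequality shows that for large $T$ the variable $Z$ lies in a fixed set of at most $C\sqrt I$ points with probability at least $1/2$. Thus $Z$ has an atom of mass at least $c/\sqrt I$, and $\dK(Z)\asymp I^{-1/2}$.

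\section*{Appendix: The proofs of the theorems}

The first step is deterministic and contributes nothing to $\ell$. We may therefore replace $(0,T]$ by $(1,T]$ and assume $s\ge1$. All sample spaces are finite, so derivatives and expectations commute.

Let $\mu_t=(2t-1)/v_{t-1}$ be the mean degree of $G_{t-1}$. Let $m_t=(1+b)/S_t(b)$ be the probability that a draw hits a given leaf. For $b\in\Theta$ and $k\ge1$ we have $k+b\asymp k$, and summing over the vertices gives $S_t(b)\asymp t$. Also $v_{t-1}\le t$ and $m_t'=(2t-1-v_{t-1})/S_t(b)^2$, where primes denote derivatives in $b$. Hence, for $t\ge2$,
\begin{equation}\label{basic}
\mu_t\ge\frac32,\qquad m_tv_{t-1}=\frac{1+b}{\mu_t+b}\le1-c,\qquad m_t\asymp m_t'\asymp\frac1t,\qquad|m_t''|\le\frac Ct .
\end{equation}

\subsection*{The proofs about the leaves}

Theorem~\ref{leaf}(a) uses the method of real zeros of \citet{Ha}. For plane recursive trees, the representation follows from \citet{Bona} and \citet{Ja}.

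\begin{proof}[Proof of Theorem~\ref{leaf}(a)]
Reveal the draws one at a time, and let $\mathcal G$ be the probability generating polynomial of the current number of leaves. We show by induction that its zeros lie in $(-\infty,0]$. Initially $\mathcal G(z)=z^{x_s}$, and a new vertex multiplies $\mathcal G$ by $z$.

A draw at time $t$ hits each remaining leaf with probability $m=m_t(a_t)$. This also holds for the second draw of an edge-step. The draw therefore replaces $\mathcal G$ by
\[
\mathcal G(z)+m(1-z)\mathcal G'(z)=m(1-z)^{1+1/m}\frac{d}{dz}\big\{(1-z)^{-1/m}\mathcal G(z)\big\}.
\]
The degree $n$ of $\mathcal G$ satisfies $n\le v_{t-1}<1/m$. So the function in braces vanishes at $-\infty$, and it has $n$ zeros in $(-\infty,0]$, counted with multiplicity. By Rolle's theorem its derivative has at least $n$ zeros there. The new polynomial has degree at most $n$, which completes the induction. Factorizing $\mathcal G$ gives the Bernoulli representation.

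For independent centred variables $X_i$ with total variance $g$, the Berry--Esseen theorem gives $\dK(\sum X_i/\sqrt g)\le0.56\,g^{-3/2}\sum E|X_i|^3$ \citep{Sh}. Here $\sum E|X_i|^3\le g$, which proves the upper bound. By Chebyshev's inequality, $x_T$ has an atom of mass at least $\frac34(4\sqrt g+1)^{-1}$. The distance to a continuous law is at least half of this mass.
\end{proof}

Let $\mathcal L$ consist of the leaves of $G_s$ and the vertices born in $(s,T]$. For $u\in\mathcal L$, let $s_u$ be the larger of $s$ and the birth time of $u$. Then $u$ is a leaf of $G_T$ with probability $q_u=\prod_{s_u<t\le T}(1-m_t)^{r_t}$.

\begin{lemma}\label{mom}
Uniformly on $\Theta$, we have $-\log q_u\asymp\log(T/s_u)$, and hence $1-q_u\asymp1-s_u/T$. Moreover,
\[
g\asymp g_0:=\sum_{u\in\mathcal L}q_u(1-q_u),\qquad -f'\ge cg,\qquad|f''|\le C\lambda|f'|,\qquad|g'|\le C\lambda g .
\]
\end{lemma}

\begin{proof}
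Write $q_u=e^{-\gamma_u}$. By \eqref{basic}, $\gamma_u\asymp\gamma_u'\asymp\log(T/s_u)\le\lambda$ and $|\gamma_u''|\le C\gamma_u'$. Since $f=\sum_uq_u$, we get $-f'=\sum_uq_u\gamma_u'\ge cg_0$ and $|f''|\le C\lambda|f'|$.

A draw misses two given leaves with probability $1-2m_t$. Thus $g=g_0-g_1$, where
\[
g_1=\sum_{u\ne u'}q_uq_{u'}(1-e^{-\gamma_{uu'}}),\qquad
\gamma_{uu'}=-\sum_{\max(s_u,s_{u'})<t\le T}r_t\log\Big(1-\frac{m_t^2}{(1-m_t)^2}\Big).
\]
In the last sum $v_{t-1}\ge2$, so $2m_t\le1-c$ and $|\gamma_{uu'}'|\le C\gamma_{uu'}$. Since $\gamma e^{-\gamma}\le1-e^{-\gamma}$, the absolute derivative of each term of $g_0$ and $g_1$ is at most $C\lambda$ times that term. As $0\le g_1\le g_0$, we obtain $g\le g_0$ and $|g'|\le C\lambda g_0$.

It remains to prove $g\ge cg_0$. Number the draws in $(s,T]$ consecutively. Let $m_{(j)}$ be the value of $m_t$ at draw $j$, let $x_{(j)}$ be the number of leaves available to that draw, and put $\Pi_j=\prod_{i>j}(1-m_{(i)})$. Draw $j$ removes a leaf with conditional probability $m_{(j)}x_{(j)}\le1-c$. The martingale decomposition of $x_T$ gives
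\[
g=\sum_j\Pi_j^2E\big\{m_{(j)}x_{(j)}(1-m_{(j)}x_{(j)})\big\}\ge c\sum_jm_{(j)}\Pi_j\cdot\Pi_jEx_{(j)} .
\]
Now $\Pi_jEx_{(j)}$ is at least the sum of $q_u$ over the $u\in\mathcal L$ present before draw $j$. The terms $m_{(j)}\Pi_j=\Pi_j-\Pi_{j-1}$ of the draws after time $s_u$ sum to $1-q_u$. Hence $g\ge cg_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{leaf}(b)]
Put $X=(x_T-f(a))/\sqrt{g(a)}$ and $\eps=\lambda/\sqrt{g(a)}$. We may assume $\eps\le1$. By Lemma~\ref{mom}, $\log|f'|$ and $\log g$ are $C\lambda$-Lipschitz, and $|f'|\ge cg$.

Suppose that $\eps|X|\le c_0$, where $c_0$ is a small constant. This fails with probability at most $C\eps^2$. Then $|x_T-f(a)|\le Cc_0|f'(a)|/\lambda$. It follows that $f(\tilde a)=x_T$ and $\lambda|\tilde a-a|\le C\eps|X|$. By the mean value theorem,
\[
|\tilde Z-X|\le C\eps X^2\le|X|/2 .
\]
If $z$ lies between $X$ and $\tilde Z$, then $2|z|/3\le|X|\le2|z|$ and $|X-z|\le4C\eps z^2$. This set of values of $X$ has normal measure at most $C\eps z^2e^{-2z^2/9}\le C\eps$. Part (a) completes the proof.
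\end{proof}

\subsection*{A Berry--Esseen bound for martingales}

General martingale bounds do not give the rate in Theorem~\ref{main}. Even for bounded increments they lose a logarithm \citep{Bo}, and a random total conditional variance costs more \citep{Mo}. The logarithm can be removed when the conditional third moments vanish \citep{WMSF}, but those of our score do not. We keep Bolthausen's scheme of smoothing and then bounding the Kolmogorov distance in terms of itself. We add an Edgeworth correction that follows the remaining variance and third cumulant along the path.

Let $\xi_t$, $s<t\le T$, be martingale differences, with $\F_s$ trivial. Put
\[
U=\sum_t\xi_t,\qquad\sigma_t^2=E(\xi_t^2\mid\F_{t-1}),\qquad V=\sum_t\sigma_t^2,\qquad I=EV.
\]
Call an $\F_T$-measurable variable $Y$ \emph{$\Lambda$-dominated} if its increments $\eta_t(Y)=E(Y\mid\F_t)-E(Y\mid\F_{t-1})$ satisfy
\[
|\eta_t(Y)|\le\Lambda,\qquad E(\eta_t(Y)^2\mid\F_{t-1})\le\Lambda^2\sigma_t^2\ \text{ on }\{\sigma_t>0\},\qquad\sum_t|\eta_t(Y)|\one\{\sigma_t=0\}\le\Lambda .
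\]
The least such $\Lambda$ is a seminorm of $Y$. Write $\eta_t^\circ(Y)=\eta_t(Y)\one\{\sigma_t>0\}$, and define
\[
\kappa_t=E\big(\xi_t^3+3\xi_t\eta_t(V)\mid\F_{t-1}\big),\qquad W=\sum_t\kappa_t .
\]

\begin{lemma}\label{mart}
Let $\Lambda\ge1$. Suppose that $|\xi_t|\le\Lambda$ for all $t$ and that $V$ is $\Lambda$-dominated. The following hold with constants that depend only on $\Lambda$.
\begin{itemize}
\item[(a)] If $Y$ is $1$-dominated, then $Ee^{\theta(Y-EY)}\le e^{C\theta^2(1+I)}$ for $|\theta|\le c$.
\item[(b)] If $W$ is $\Lambda$-dominated and $I>0$, then $\dK(U/\sqrt I)\le C/\sqrt I$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Write $Y-EY=Y^\circ+Y^*$ with $Y^\circ=\sum_t\eta_t^\circ(Y)$. Then $EY^*=0$ and $|Y^*|\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $Ee^{\theta Y^\circ-\theta^2V}\le1$ for $|\theta|\le1$. Let $\psi(\theta)=\log Ee^{\theta V}$, which is finite and nondecreasing. By the Cauchy--Schwarz inequality,
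\[
\log Ee^{\theta Y^\circ}\le\tfrac12\psi(4\theta^2),\qquad|\theta|\le\tfrac12 .
\]
The choice $Y=V/\Lambda$ gives $\psi(\theta)\le\theta(I+\Lambda)+\frac12\psi(\theta)$ for $0\le\theta\le1/(4\Lambda^2)$. So $\psi(\theta)\le2\theta(I+\Lambda)$ in that range. This bounds $Ee^{\theta Y^\circ}$ for every $1$-dominated $Y$. Combine it with $Ee^{\theta Y^*}\le e^{\theta^2}$, again by the Cauchy--Schwarz inequality.

(b) Fix $x\in\mathbb R$ and $A\ge A_0$, where $A_0=A_0(\Lambda)$ is large. The constants below do not depend on $x$ or $A$. Define
\[
X_t=x-\sum_{j\le t}\xi_j,\qquad
\rho_t=A^2+I+\sum_{j\le t}\{\eta_j^\circ(V)-\sigma_j^2\},\qquad
K_t=EW+\sum_{j\le t}\{\eta_j^\circ(W)-\kappa_j\}.
\]
Then $\rho_t-A^2$ is within $\Lambda$ of $E(\sum_{j>t}\sigma_j^2\mid\F_t)$, and $K_t$ is within $\Lambda$ of $E(\sum_{j>t}\kappa_j\mid\F_t)$. Since $|\kappa_j|\le4\Lambda\sigma_j^2$, it follows that
\begin{equation}\label{rk}
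\rho_t\ge A^2/2,\qquad|K_t|\le C\rho_t,\qquad|\rho_T-A^2|\le\Lambda,\qquad|K_T|\le\Lambda .
\end{equation}
Let $\nabla$ denote the increment from time $t-1$ to time $t$. The increments $\nabla X$, $\nabla\rho$ and $\nabla K$ are bounded by $C$ and have conditional second moments at most $C\sigma_t^2$. So any product of two, three or four of them has conditional absolute mean at most $C\sigma_t^2$.

Put $N=X^2+2\rho\ge A^2$. Along the segment from $(X_{t-1},\rho_{t-1})$ to $(X_t,\rho_t)$, $N$ changes by at most a factor of two. Let $\Psi(X,\rho)$ be a smooth function with
\[
|\partial_X^i\partial_\rho^j\Psi|\le CN^{-(l+i+2j)/2},\qquad1\le i+j\le4 .
\]
Taylor's formula gives
\begin{equation}\label{taylor}
\begin{split}
E(\nabla\Psi\mid\F_{t-1})={}&\sigma_t^2\big(\tfrac12\Psi_{XX}-\Psi_\rho\big)-E(\xi_t\eta_t(V)\mid\F_{t-1})\Psi_{X\rho}\\
&-\tfrac16E(\xi_t^3\mid\F_{t-1})\Psi_{XXX}+O\big(\sigma_t^2N^{-(l+4)/2}\big).
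\end{split}
\end{equation}
Here and below, functions without a time index are evaluated at time $t-1$.

Let $F=\Phi(X/\sqrt\rho)$ and $F_j=\partial_X^jF$. Then $\partial_\rho F=F_2/2$, and $|F_j|\le C_jN^{-j/2}$ for $j\ge1$. Applying \eqref{taylor} to $F$ with $l=0$ and to $F_3$ with $l=3$, we get
\[
E(\nabla F\mid\F_{t-1})=-\tfrac16\kappa_tF_3+O(\sigma_t^2N^{-2}),\qquad E(\nabla F_3\mid\F_{t-1})=O(\sigma_t^2N^{-3}).
\]
Also $|\nabla F_3|\le CN^{-2}(|\nabla X|+|\nabla\rho|)$ and $|K|\le CN$. The identity $\nabla(KF_3)=K\nabla F_3+F_3\nabla K+\nabla K\nabla F_3$ then gives $E(\nabla(KF_3)\mid\F_{t-1})=-\kappa_tF_3+O(\sigma_t^2N^{-2})$. The third-order terms cancel:
\begin{equation}\label{edge}
\big|E\big(\nabla(F-\tfrac16KF_3)\mid\F_{t-1}\big)\big|\le C\sigma_t^2N^{-2}.
\end{equation}

To sum these errors, apply \eqref{taylor} to $\Psi=1/N$ with $l=2$. Here $\frac12\Psi_{XX}-\Psi_\rho=N^{-2}+4X^2N^{-3}$. Therefore
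\[
E(\nabla\Psi\mid\F_{t-1})\ge\sigma_t^2N^{-2}(1-C/A)\ge\tfrac12\sigma_t^2N^{-2},
\]
and so $E\sum_t\sigma_t^2N_{t-1}^{-2}\le2E(X_T^2+A^2)^{-1}$.

By \eqref{rk}, $F-KF_3/6$ equals $\Phi(x/\sqrt{I+A^2})+O(I^{-1/2})$ at time $s$. At time $T$ it equals $\Phi(X_T/A)+O((X_T^2+A^2)^{-1})$. Put $\delta=\dK(U/\sqrt I)$. Summing \eqref{edge} yields
\begin{equation}\label{smooth}
\Big|E\Phi\Big(\frac{x-U}A\Big)-\Phi\Big(\frac x{\sqrt{I+A^2}}\Big)\Big|
\le\frac C{\sqrt I}+CE\frac1{(x-U)^2+A^2}\le\frac C{\sqrt I}+\frac{C\delta}{A^2}.
\end{equation}
The last step compares $U$ with $\sqrt I\mathcal N$. It uses that $u\mapsto((x-u)^2+A^2)^{-1}$ has integral $\pi/A$ and total variation $2/A^2$.

Let $e(x)=P(U\le x)-\Phi(x/\sqrt I)$. The left side of \eqref{smooth} is $|Ee(x-A\mathcal N)|$. For $h\ge0$ we have $e(x_0+h)\ge e(x_0)-h/\sqrt I$ and $e(x_0-h)\le e(x_0)+h/\sqrt I$. Choose $x_0$ with $|e(x_0)|$ arbitrarily close to $\delta$, and take $x=x_0+2A\operatorname{sign}e(x_0)$. Since $P(|\mathcal N|\le2)>0.95$, we obtain
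\[
0.9\,\delta-\frac{4A}{\sqrt I}\le\frac C{\sqrt I}+\frac{C\delta}{A^2}.
\]
Taking $A$ to be a large constant proves (b).
\end{proof}

\subsection*{The proofs about the score}

We now check the hypotheses of Lemma~\ref{mart} under $P_a$, for any $a\in\Theta$. Put $S_t=S_t(a)$ and $w(k)=1/(k+a)$. Since $E(w(D_{t,i})\mid\F_{t-1})=v_{t-1}/S_t=w(\mu_t)$, the score $U=\ell'(a)$ is a martingale with bounded increments
\[
\xi_t=\sum_{i\le r_t}\{w(D_{t,i})-w(\mu_t)\}.
\]
With $\nu_u=d_{t-1}(u)+a$, their conditional variances are
\begin{equation}\label{sigma}
\sigma_t^2=\frac{r_t}{S_t}\sum_{u\in G_{t-1}}\frac1{\nu_u}-r_tw(\mu_t)^2
=\frac{r_t}{2S_t^2}\sum_{u,u'\in G_{t-1}}\frac{(\nu_u-\nu_{u'})^2}{\nu_u\nu_{u'}} .
\end{equation}
In particular $EV=I(a)$.

The degrees in $G_t$ lie in $\{1,\dots,n_t\}$, where $n_t=2t+2-v_t=n_{t-1}+r_t$. The degree of one vertex has transition operator
\[
\mathsf P_th(k)=Eh\big(k+\mathrm{Bin}(r_t,p_k)\big),\qquad p_k=(k+a)/S_t\in(0,1],\qquad k\le n_{t-1}.
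\]
Let $\Delta h(k)=h(k+1)-h(k)$. For $j=1,2$, put $\|h\|_j=\max_k|\Delta^jh(k)/\Delta^jw(k)|$. The maximum is over the $k$ for which $\Delta^jh(k)$ is defined, and is zero if there are none. Note that $|\Delta^jw(k)|\asymp k^{-j-1}$. The next lemma gives a contraction of the kind used for concentration of Markov chains by \citet{JO}.

\begin{lemma}\label{contr}
For $j=1,2$, we have $\|\mathsf P_th\|_j\le(1-c/t)\|h\|_j$.
\end{lemma}

\begin{proof}
We have $\mathsf P_th=h+r_tp_k\Delta h+(r_t-1)p_k^2\Delta^2h$, and $p_k$ is affine in $k$. With $R=\Delta^jh$, it follows that $\Delta^j\mathsf P_th(k)$ equals
\[
\begin{cases}
(1-p_k)R(k)+p_{k+j}R(k+1),&r_t=1,\\
(1-p_k)^2R(k)+(2p_{k+j}-p_{k+1}^2-p_{k+j-1}^2)R(k+1)+p_{k+j}^2R(k+2),&r_t=2.
\end{cases}
\]
All coefficients are nonnegative, and $\Delta^jw$ has constant sign. Hence $|\Delta^j\mathsf P_th|\le\|h\|_j|\Delta^j\mathsf P_tw|$. With $\nu=k+a$,
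\[
\mathsf P_tw(k)=\frac1\nu-\frac{r_t}{S_t(\nu+1)}+\frac{2(r_t-1)\nu}{S_t^2(\nu+1)(\nu+2)} .
\]
Taking differences and using $\nu\le S_t$, we find
\[
0\le\frac{\Delta^j\mathsf P_tw(k)}{\Delta^jw(k)}
=1-\frac{r_t\nu}{S_t(\nu+j+1)}\Big\{1-\frac{(r_t-1)(\nu-j)}{S_t(\nu+j+2)}\Big\}
\le1-\frac\nu{S_t(\nu+3)}\le1-\frac ct.\qedhere
\]
\end{proof}

\begin{lemma}\label{add}
Let $Y=\sum_{t=s+1}^Tt^{-1}\sum_{u\in G_{t-1}}h_t(d_{t-1}(u))$, where the $h_t$ are non-random and $\|h_t\|_1\le1$. Then $Y$ is $C$-dominated. Moreover,
\begin{equation}\label{eta}
\eta_t(Y)=\sum_{u\in G_{t-1}}\{H_t(d_t(u))-\mathsf P_tH_t(d_{t-1}(u))\}
\end{equation}
for non-random functions $H_t$ with $\|H_t\|_j\le C\max_i\|h_i\|_j$, $j=1,2$.
\end{lemma}

\begin{proof}
Vertices born at time $t$ or later make the same non-random contribution to $E(Y\mid\F_t)$ and to $E(Y\mid\F_{t-1})$. So \eqref{eta} holds with $H_t=\sum_{i=t+1}^Ti^{-1}\mathsf P_{t+1}\cdots\mathsf P_{i-1}h_i$. The bound on $\|H_t\|_j$ follows from Lemma~\ref{contr} and the telescoping inequality $\sum_{i>t}(c/i)\prod_{t<l<i}(1-c/l)\le1$.

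By \eqref{eta}, $\eta_t(Y)$ is the conditionally centred version of
\[
\sum_{i\le r_t}\Delta H_t(D_{t,i})+\one\{\text{step $t$ adds a loop}\}\,\Delta^2H_t(D_{t,1}).
\]
Both $|\Delta H_t(k)|$ and $|\Delta^2H_t(k)|$ are at most $C|\Delta w(k)|$. Hence $|\eta_t(Y)|\le C$. For $k<k'$ we have
\[
|\Delta H_t(k)-\Delta H_t(k')|\le C|\Delta w(k)|\le C|w(k)-w(k')| .
\]
So the sum over $i$ has conditional variance at most $C\sigma_t^2$.

The loop term vanishes if $r_t=1$. If $r_t=2$, its conditional second moment is at most $CS_t^{-2}\sum_u(\nu_u+1)^{-2}$. Suppose that $\sigma_t>0$. Then for every $u$ there is $u'$ with $|\nu_u-\nu_{u'}|\ge1$. This implies $\nu_{u'}\le(\nu_u+1)|\nu_u-\nu_{u'}|$, and therefore
\[
\frac{(\nu_u-\nu_{u'})^2}{\nu_u\nu_{u'}}\ge\frac1{(\nu_u+1)^2}.
\]
By \eqref{sigma}, the second moment of the loop term is also at most $C\sigma_t^2$.

If $\sigma_t=0$, then all vertices of $G_{t-1}$ have the same degree $k$, and $|\eta_t(Y)|\le Ck^{-2}$. After this step some degree exceeds $k$, so each value of $k$ occurs at most once in this way. These increments therefore have absolute sum at most $C$.
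\end{proof}

For a smooth function $\phi$ on $[0,w(1)]$, define
\[
L(\phi)=\sum_{t=s+1}^T\sum_{i\le r_t}\{\phi(w(D_{t,i}))-\phi(w(\mu_t))\}.
\]

\begin{lemma}\label{score}
(a) The mean of $L(\phi)$ lies between $\frac12I(a)\min\phi''$ and $\frac12I(a)\max\phi''$. If $|\phi'|\le1$ and $|\phi''|\le1$, then $L(\phi)$ is $C$-dominated.

(b) The variables $V$ and $W$ are $C$-dominated. Hence $\dK(\ell'(a)/\sqrt{I(a)})\le C/\sqrt{I(a)}$ under $P_a$ when $I(a)>0$.
\end{lemma}

\begin{proof}
(a) The first claim follows by expanding $\phi$ around $w(\mu_t)$, the conditional mean of $w(D_{t,i})$.

For the second claim, split $L(\phi)$ into a martingale and its compensator. The martingale increments are bounded and have conditional variance at most $\sigma_t^2$, so this part is $C$-dominated. Up to a non-random term, the $t$th increment of the compensator is
\begin{equation}\label{comp}
\frac{r_t}{S_t}\sum_{u\in G_{t-1}}\tilde\phi\big(w(d_{t-1}(u))\big),\qquad
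\tilde\phi(x)=\frac{\phi(x)-\phi(0)}x=\int_0^1\phi'(\theta x)\,d\theta .
\end{equation}
Since $\|\tilde\phi\circ w\|_1\le\max|\phi''|$, Lemma~\ref{add} applies.

(b) By \eqref{sigma}, Lemma~\ref{add} applies to $V$, up to a constant, with $h_t=(tr_t/S_t)w$. So $V$ is $C$-dominated. Both seminorms of $h_t$ are bounded, and the functions $H_t$ for $V$ therefore satisfy
\[
|\Delta H_t(k)|\le Ck^{-2},\qquad|\Delta^2H_t(k)|\le Ck^{-3}.
\]

Third central moments add over independent draws. Hence $E(\xi_t^3\mid\F_{t-1})$ has the form \eqref{comp} with $\phi(x)=(x-w(\mu_t))^3$, up to a non-random term.

Next fix a vertex $u$ of degree $k$ in $G_{t-1}$. Let $\chi_i$ indicate that draw $i$ hits $u$, with $\chi_2=0$ in a vertex-step. Then
\[
H_t(d_t(u))=H_t(k)+(\chi_1+\chi_2)\Delta H_t(k)+\chi_1\chi_2\Delta^2H_t(k).
\]
Multiplying by $\xi_t$ and taking expectations gives $E(\xi_t\eta_t(V)\mid\F_{t-1})=(r_t/S_t)\sum_u\tilde h_t(d_{t-1}(u))$, where
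\[
\tilde h_t(k)=\{1-(k+a)w(\mu_t)\}\{\Delta H_t(k)+(r_t-1)p_k\Delta^2H_t(k)\}.
\]
The first factor is $O(k)$ and has differences $O(1)$. The second is $O(k^{-2})$ and has differences $O(k^{-3})$. Thus $\|\tilde h_t\|_1\le C$, and Lemma~\ref{add} shows that $W$ is $C$-dominated. The last claim follows from Lemma~\ref{mart}(b).
\end{proof}

For $b\in\Theta$ and $j=1,2,3$, the derivative $\ell^{(j)}(b)$ equals $L(\phi)$ with
\[
\phi(x)=(-1)^{j-1}(j-1)!\,\Big(\frac{x}{1+(b-a)x}\Big)^j .
\]
Here $1+(b-a)x\asymp1$ on $[0,w(1)]$. Lemmas~\ref{mart}(a) and~\ref{score} give, for all $a,b\in\Theta$ and $|\theta|\le c$,
\begin{equation}\label{der}
|E_a\ell^{(j)}(b)|\le CI(a),\qquad E_a\exp\big\{\theta\big(\ell^{(j)}(b)-E_a\ell^{(j)}(b)\big)\big\}\le e^{C\theta^2(1+I(a))}.
\end{equation}

Finally, write $\xi_t(b)$ and $\sigma_t^2(b)$ for $\xi_t$ and \eqref{sigma} with $b$ in place of $a$. The likelihood ratio of $a$ to $b$ for one draw is $\{1+(a-b)/(D_{t,i}+b)\}S_t(b)/S_t(a)$. Hence
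\begin{equation}\label{drift}
E_a(\xi_t(b)\mid\F_{t-1})=(a-b)\frac{S_t(b)}{S_t(a)}\sigma_t^2(b),\qquad\frac{S_t(b)}{S_t(a)}\sigma_t^2(b)\asymp\sigma_t^2(a).
\end{equation}
The second relation follows from the last expression in \eqref{sigma}.

\subsection*{The proofs about the estimator $\hat a$}

\begin{proof}[Proof of Lemma~\ref{order}]
(a) Differentiating $I(a)=-E_a\ell''(a)$ gives
\[
I'(a)=-E_a\ell'''(a)-\Cov_a(\ell''(a),\ell'(a)).
\]
This is $O(1+I(a))$ by \eqref{der}. The bound $I(a)\le C(T-s)$ holds because the $\xi_t$ are bounded. Since $\mu_t\ge3/2$, the draws that hit a leaf give
\begin{equation}\label{low}
\sigma_t^2\ge r_tm_tx_{t-1}\{w(1)-w(\mu_t)\}^2\ge c\,r_tm_tx_{t-1}.
\end{equation}
The conditional mean number of leaves lost at step $t$ is at most $r_tm_tx_{t-1}$. Summing over $t$, we get
\begin{equation}\label{low2}
I(a)\ge c\sum_{u\in\mathcal L}(1-q_u)\asymp\sum_{u\in\mathcal L}(1-s_u/T).
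\end{equation}
By Lemma~\ref{mom}, this implies $I(a)\ge cg(a)$.

(b) Here $\mathcal L$ contains all vertices except the initial one, and the last sum in \eqref{low2} equals $\bar v_T-1$. Conversely, $I(a)\le E\sum_{t,i}w(D_{t,i})^2$. A vertex is drawn at most twice at each degree. It therefore contributes at most $2\sum_kw(k)^2\le C$ to this sum, and nothing if it is never drawn. Thus $I(a)\le C\{1+\sum_u(1-q_u)\}\le C\bar v_T$.

(c) For large $t$, at least $pt/4$ vertices are born in $(pt/2,t]$. Since $m_i(a_i)\le m_i(\max\Theta)$, each of them is a leaf of $G_t$ with probability at least $c$. Theorem~\ref{leaf}(a) and Chernoff's bound give
\begin{equation}\label{many}
P(x_t<ct)\le Ce^{-ct}.
\end{equation}
We may assume that $T$ is large. If $s>pT/4$, each leaf of $G_s$ has $q_u(1-q_u)\ge c(T-s)/T$, and we apply \eqref{many} at time $s$. If $s\le pT/4$, at least $cT$ vertices are born in $(pT/4,T/2]$, and each has $q_u(1-q_u)\ge c$. In both cases $g(a)\ge c(T-s)$ with the stated probability. Part (a) completes the proof.
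\end{proof}

The proof of Theorem~\ref{main} reduces events about $\hat a$ to the sign of the score, as in \citet{MP}. It then changes the measure in the manner of \citet{Cr}. The tilted law is again a law of the model, so Lemma~\ref{score} applies to it.

\begin{proof}[Proof of Theorem~\ref{main}]
All the stated inequalities hold for bounded $I$ after adjusting the constants. Except in the last paragraph, we may therefore assume that $I$ exceeds a large constant. By Lemma~\ref{order}(a), $I(b)\asymp I$ and $|I'(b)|\le CI$ on $\Theta$.

\emph{Step 1: the shape of the likelihood.} Let $M(b)=\ell'(b)-E_a\ell'(b)$, and put
\[
M^*=\sup_\Theta(|M|+|M'|)\le C\Big(|M(a)|+|M'(a)|+\int_\Theta|M''|\Big).
\]
Jensen's inequality and \eqref{der} give $E_ae^{\theta M^*}\le2e^{C\theta^2I}$ for $0\le\theta\le c$. Hence
\[
P_a(M^*>\eps I)\le2e^{-c\eps^2I},\qquad0<\eps\le1 .
\]
By \eqref{drift}, $E_a\ell'(b)/(a-b)\asymp I$ for $b\ne a$. The maximizer satisfies $(\hat a-a)\ell'(\hat a)\ge0$, also when it is an end point of $\Theta$. Thus $|\hat a-a|\le CM^*/I$. Since $\Theta$ is bounded, this proves the tail bound in (b).

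We have $E_a\ell''(a)=-I$ and $|E_a\ell'''(b)|\le CI$. We can therefore choose a small constant $\eps_0$ such that $J=[a-\eps_0,a+\eps_0]$ lies in $\Theta$, $E_a\ell''\le-I/2$ on $J$, and $b\mapsto\sqrt{I(b)}(b-a)$ is strictly increasing on $J$.

Let $\mathcal E=\{M^*\le\eps_1I\}$ for a sufficiently small constant $\eps_1$. Then $P_a(\mathcal E^c)\le2e^{-cI}$. On $\mathcal E$ we have $\ell''\le-I/4$ on $J$, $\ell'(b)\ge cI$ for $b\le a-\eps_0$, and $\ell'(b)\le-cI$ for $b\ge a+\eps_0$. So on $\mathcal E$ the estimator $\hat a$ lies in $J$, it is the only zero of $\ell'$, and
\begin{equation}\label{shape}
\ell'(b)(\hat a-b)\ge cI(\hat a-b)^2,\qquad b\in\Theta .
\end{equation}

\emph{Step 2: change of measure.} Let $0\le z\le I^{1/6}$. Choose $b=a+h\in J$ with $h\sqrt{I(b)}=z$, so that $h\asymp z/\sqrt I$. On $\mathcal E$, the events $\{Z>z\}$, $\{\hat a>b\}$ and $\{\ell'(b)>0\}$ coincide. Put $X=\ell'(b)/\sqrt{I(b)}$ and $Y=\ell(a)-\ell(b)+h\ell'(b)$. Then
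\begin{equation}\label{tilt}
P_a(\ell'(b)>0)=E_b\big(e^Ye^{-zX}\one\{X>0\}\big).
\end{equation}

With $b$ as the true parameter, $Y=L(\phi)$ for $\phi(x)=\log(1-hx)+hx$. Here $|\phi'|\le Ch^2$ and $\phi''=-h^2(1+O(h))$. By Lemma~\ref{score}(a), $Y$ is $Ch^2$-dominated and
\[
E_bY=-z^2/2+O(z^3/\sqrt I).
\]
Let $\bar Y=Y-E_bY$. Jensen's inequality and Lemma~\ref{mart}(a) give
\[
E_b(e^{\bar Y}-1)^2\le E_be^{2\bar Y}-1\le e^{Ch^4I}-1\le Cz^4/I .
\]
The function $x\mapsto e^{-zx}\one\{x>0\}$ is bounded by one and has total variation at most two. Its mean under the standard normal law is $e^{z^2/2}\bar\Phi(z)$. By Lemma~\ref{score}(b), applied at $b$, the right side of \eqref{tilt} equals
\[
e^{-z^2/2}\Big\{1+O\Big(\frac{z^3}{\sqrt I}\Big)\Big\}\Big\{e^{z^2/2}\bar\Phi(z)+O\Big(\frac{1+z^2}{\sqrt I}\Big)\Big\}.
\]
Now $e^{z^2/2}\bar\Phi(z)\ge c/(1+z)$, and $P_a(\mathcal E^c)\le C\bar\Phi(z)/\sqrt I$ in our range of $z$. This proves \eqref{cramer} for $Z$. For $-Z$, take $h\le0$ and replace $X$ by $-X$.

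Since $(1+z^3)\bar\Phi(z)$ is bounded, \eqref{cramer} gives the Berry--Esseen bound on $[-I^{1/6},I^{1/6}]$. Monotonicity extends it to the real line.

\emph{Step 3: the risk.} In $E_aZ^2=\int_0^\infty2zP_a(|Z|>z)\,dz$, use \eqref{cramer} up to $I^{1/6}$ and the tail bound of Step 1 beyond it. This gives $E_aZ^2=1+O(I^{-1/2})$. Also $|Z^2-I(\hat a-a)^2|\le CI|\hat a-a|^3$, which has mean $O(I^{-1/2})$ by the tail bound. This completes (b).

\emph{Step 4: the lower bounds.} We use the argument of van Trees; see \citet{GL}. Let $\varpi$ be a squared-cosine density on $\Theta_0$ that vanishes at both ends. Integration by parts gives
\[
\int E_b\Big\{(a^*-b)\Big(\ell'(b)+\frac{\varpi'(b)}{\varpi(b)}\Big)\Big\}\varpi(b)\,db=1 .
\]
The second factor has second moment $I(b)+(\varpi'(b)/\varpi(b))^2$. The Cauchy--Schwarz inequality with weight $I(b)$ gives
\[
\int I(b)E_b(a^*-b)^2\varpi(b)\,db\ge(1+C/I)^{-1},
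\]
which proves the first claim of (c).

Without the weight, it gives $\int E_b(a^*-b)^2\varpi(b)\,db\ge c/(1+I)$ for every value of $I$. For a consistent estimator, projected onto $\Theta_0$, this integral tends to zero by dominated convergence. So consistency forces $I\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{joint}]
Number the intervals $B_i=(s_i,t_i]$ in time order. On the $\F_{s_i}$-measurable event $\{I_i(\alpha_i)<n\}$, replace $Z_i$ by an independent standard normal variable revealed at time $t_i$. This changes the probability by at most $P(\min_iI_i(\alpha_i)<n)$.

We may assume that $\eps=\sqrt{\log^3(2k)/n}$ is small. Then $\bar\Phi(n^{1/6})\le C\eps/k$. Treating $z^2\le4\log(2k)$ and $z^2>4\log(2k)$ separately, we also have
\[
(1+z^3)\bar\Phi(z)\le C\log^{3/2}(2k)\,\bar\Phi(z)+C/k .
\]
By \eqref{cramer} and monotonicity, for all $z\ge0$,
\[
|P(\pm Z_i>z\mid\F_{s_i})-\bar\Phi(z)|\le C\eps\{\bar\Phi(z)+1/k\}.
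\]
Let $\beta_i=P(\mathcal N\notin A_i)$. Then
\[
|P(Z_i\notin A_i\mid\F_{s_i})-\beta_i|\le e_i:=C\eps(\beta_i+1/k).
\]
If $0$ is interior to $A_i$, this follows from the previous display. Otherwise $\beta_i\ge1/2$, and it follows from the Berry--Esseen bound. We may assume $C\eps\le1/2$. Successive conditioning and telescoping bound the difference in the theorem by
\[
\sum_ie_i\prod_{j\ne i}(1-\beta_j+e_j)\le C\eps\Big(1+\sum_i\beta_i\Big)\exp\Big(-\frac12\sum_i\beta_i\Big)\le C\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ends}]
We may assume that $I$ is large. A loop at a vertex of degree $k$ contributes $\log(k+1+b)-\log(k+b)$ to $\ell^\circ(b)-\ell(b)$, and other edges contribute nothing. So $R=\sup_\Theta|(\ell^\circ-\ell)'|$ is at most $C$ times the sum of $w(D_{t,1})^2$ over the loops. It follows that
\[
E_aR\le C\sum_{t=s+1}^T\frac{v_{t-1}}{t^2}\le C\frac{v_s}s+C\sum_{u:\,s_u>s}\frac{1-s_u/T}{s_u}.
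\]
Here $v_s/s\le2$. The birth times are distinct, so the terms with $s_u\le I$ sum to at most $C\log(2+I)$. The other terms sum to at most $C$ by \eqref{low2}.

Since $(\hat a^\circ-\hat a)(\ell^\circ)'(\hat a^\circ)\ge0$, inequality \eqref{shape} gives $|\hat a^\circ-\hat a|\le CR/I$ on $\mathcal E$. The complement of $\mathcal E$ contributes at most $Ce^{-cI}$ to the mean. The convergence in distribution follows from Theorem~\ref{main}(a) and Lemma~\ref{order}(a).
\end{proof}

\subsection*{The proof about change points}

\begin{proof}[Proof of Theorem~\ref{loc}]
We may assume that $n\le T$ and $\delta^2n\ge1$. Fix a small constant $\eps$. Let $\mathcal A$ be the event that $|\hat\alpha_i-\alpha_i|\le\eps\delta$ for $i=1,2$ and that $x_t\ge ct$ for $T_0\le t\le T$. By Theorem~\ref{main}(b), Lemma~\ref{order}(c) and \eqref{many}, $P(\mathcal A^c)\le Ce^{-c\delta^2T}$. On $\mathcal A$, \eqref{low} gives $\sigma_t^2(b)\asymp1$ for $T_0<t\le T$ and $b\in\Theta$.

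Let $B\subset(T_0,T-T_0]$ be $(\tau-j,\tau]$ or $(\tau,\tau+j]$. Let $\alpha$ be the true parameter on $B$ and $\alpha'$ the other one, with estimators $\hat\alpha$ and $\hat\alpha'$. By \eqref{drift},
\[
\ell_B'(b)=(\alpha-b)Q_B(b)+M_B(b),\qquad M_B(b)=\sum_{t\in B}\{\xi_t(b)-E(\xi_t(b)\mid\F_{t-1})\},
\]
where $Q_B(b)\asymp j$ on $\mathcal A$. Suppose that $\mathcal A$ holds and $\hat\tau$ is the end of $B$ other than $\tau$. Integrating from $\hat\alpha'$ to $\hat\alpha$ gives
\[
0\ge\ell_B(\hat\alpha)-\ell_B(\hat\alpha')\ge cj(1-\eps)^2\delta^2-Cj\eps^2\delta^2-2\delta\sup_\Theta|M_B| .
\]
For small $\eps$, this forces $\sup_\Theta|M_B|\ge c\delta j$.

Now consider any $l$ consecutive steps, and let $M_i(b)$ be the martingale sum over the first $i$ of them. Both $M_i(b)$ and $M_i'(b)$ have bounded increments. The process $M_i^\sharp=|M_i(\alpha)|+\int_\Theta|M_i'|$ is a submartingale that dominates $\sup_\Theta|M_i|$. Hoeffding's lemma and Jensen's inequality give $Ee^{\theta M_l^\sharp}\le2e^{C\theta^2l}$ for all $\theta\ge0$. By Doob's inequality,
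\[
P\Big(\max_{i\le l}\sup_\Theta|M_i|\ge x\Big)\le2e^{-cx^2/l}.
\]
Apply this to the at most $2^{m+1}n$ steps on each side of $\tau$, for $m=0,1,\dots$. Each $M_B$ with $2^mn\le j<2^{m+1}n$ is a difference of two of the corresponding partial sums. Hence
\[
P(|\hat\tau-\tau|\ge n)\le P(\mathcal A^c)+\sum_{m\ge0}4e^{-c\delta^22^mn}\le Ce^{-c\delta^2n}.\qedhere
\]
\end{proof}

\end{document}
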